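\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\calJ}{\mathcal J}\newcommand{\calR}{\mathcal R}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\title{One Cut in Time:\\Short Proofs for Local Inference in Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In decentralized SGD with a constant stepsize, the error of one client can remain non-Gaussian as the network grows. Li, Lei and Wu identified its limit on lazy tori of dimension at least three: a lattice noise field plus an independent Gaussian. We give a simpler proof of this theorem in all its regimes. We cut the noise history once, just before a random walk can wrap around the torus. The two pieces are exactly independent. The recent piece converges to the lattice field in mean square, and one eigenvalue sum shows that the old piece is asymptotically Gaussian with the right variance. No heat-kernel bound, iterated limit or proof of asymptotic independence is needed. We also reprove the two theorems that support inference from the endpoint. For nonlinear objectives, a linear recursion driven by the realized noise replaces the influence, concentration and bias estimates. For the hybrid confidence interval, we condense the original argument and obtain explicit constants.
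\end{abstract}

\section{Introduction}
In decentralized stochastic gradient descent (DSGD), each of $m$ clients takes a gradient step of size $\eta$ and then averages with its neighbors. A client that acts on its own iterate needs the distribution of that iterate, which can differ from the distribution of the network average. \citet{llw}, cited below as LLW, determine this distribution on growing lazy tori. Their consensus--local transition theorem says that the standardized error is asymptotically normal when $m\eta\to0$, and that a component carrying the shape of the gradient noise survives when $m\eta$ has a positive or infinite limit. We take this to be their main theorem.

The proof in LLW splits the error in space, into the network average and the deviation from it. These two parts are uncorrelated, but they are built from the same noise variables. Each part therefore needs its own limit theorem, and a further argument must show that the limits are independent. This involves a heat-kernel bound proved in two time ranges, a truncation of both parts, and an iterated limit of joint characteristic functions.

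We split in time instead. For fewer than $L/2$ steps, a walk on the torus of side $L$ is a walk on the lattice. The noise of that age produces the lattice field. All older noise is spread thinly and produces the Gaussian. The two pieces share no noise variable, so their independence needs no proof.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{The limit law from one cut.} We prove Theorem~2 of LLW in full (Theorem~\ref{thm:limit}). One argument covers all three regimes, and the only estimate is Lemma~\ref{lem:late}.
\item \emph{Coverage with explicit constants.} We prove their Theorem~4 and Corollary~5 together, with constants that do not depend on the confidence level (Theorem~\ref{thm:cover}). This proof is shorter than theirs but follows the same plan.
\item \emph{Nonlinear transfer without a bias analysis.} We prove their Theorem~6 from one contraction inequality and one martingale inequality (Theorem~\ref{thm:transfer}). The stationary mean and the influence of individual inputs never enter.
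\end{itemize}

\paragraph{Scope and related work.}
The three theorems are due to LLW, and we know of no other proofs of them. We use none of their lemmas. The closest precedent for our cut is their own use of disjoint time windows of fixed length to establish asymptotic independence. The lattice field comes from the theory of harness processes \citep{hammersley,sz}. Limits of the form ``weighted series plus independent Gaussian'' are familiar for weighted sums; see \citet{jkp} for uniform summands. Subtracting a filtered copy of the noise is an established device in stochastic approximation \citep{tsitsiklis,bravo,chandak} and in stochastic partial differential equations \citep{dpz}. We apply it with the filter of the linearized network, which makes the remainder quadratic. Appendix~\ref{app:compare} sets the proofs side by side.

\section{Model and noise filter}\label{sec:model}
Sections~\ref{sec:model}--\ref{sec:hybrid} concern a common scalar quadratic objective with minimizer $\theta^\star$ and curvature $h>0$. At a point $x$ in round $t$, client $j$ observes the gradient $h(x-\theta^\star)+\eps_{j,t}$.

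\begin{assumption}[Mixing and noise]\label{ass:model}
(i) The mixing matrix $W\in\R^{m\times m}$ is symmetric, with nonnegative entries and unit row sums. (ii) The $\eps_{j,t}$ are i.i.d.\ with centered law $F_\eps$ and variance $\sigma^2\in(0,\infty)$.
\end{assumption}

Let $a=1-\eta h\in[0,1)$. The vector of errors obeys $e_{t+1}=W(ae_t-\eta\eps_{t+1})$. Let $\widehat\theta_i$ be the value at client $i$ after $T$ updates and $q\ge0$ further rounds of averaging. Unrolling the recursion gives
\begin{equation}\label{eq:filter}
X:=\frac{\widehat\theta_i-\theta^\star}{\eta}=x_0-\sum_{0\le k<T}\sum_j c_{kj}\,\eps_{j,T-k},
\qquad c_{kj}=a^k(W^{k+q+1})_{ij},
\end{equation}
where $x_0=a^T(W^{T+q}e_0)_i/\eta$. In the stationary case the sum covers all lags $k\ge0$ and $x_0=0$. Put $S_2=\sum_{k,j}c_{kj}^2$. Since $W$ is symmetric,
\begin{equation}\label{eq:square}
\sum_j(W^{k+1})_{ij}^2=(W^{2k+2})_{ii}.
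\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|V\|_r=(\E|V|^r)^{1/r}$ for a random vector, and $\|c\|_2$ for the $\ell^2$ norm of an array of weights.

\section{When the local field survives}\label{sec:limit}
\begin{assumption}[Tori]\label{ass:tori}
Fix $d\ge3$, $h>0$ and the law of $\xi=\eps/\sigma$. The $n$th network is $(\Z/L_n\Z)^d$, so $m_n=L_n^d$. Its matrix $W_n$ describes the walk that stays put with probability $1/2$ and moves to each neighbor with probability $1/(4d)$. The endpoint is stationary and $q=0$. Finally, $L_n\to\infty$, $\eta_n\to0$ and $m_n\eta_n\to\varrho\in[0,\infty]$.
\end{assumption}

Let $p_k(x)$ be the probability that the same walk on $\Z^d$, started at $0$, is at $x$ after $k$ steps. With i.i.d.\ copies $\xi_{k,x}$ of $\xi$, set
\[
\mathcal H_d=-\sum_{k\ge0}\sum_{x\in\Z^d}p_{k+1}(x)\,\xi_{k,x},
\qquad R_d=\Var(\mathcal H_d)=\sum_{k\ge0}p_{2k+2}(0).
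\]
The walk is transient by P\'olya's theorem, so $0<R_d<\infty$ and the series converges in $L^2$.

\begin{theorem}[Consensus--local transition; LLW, Theorem 2]\label{thm:limit}
Let Assumptions~\ref{ass:model} and~\ref{ass:tori} hold, and let $Y_n$ be the value of $X/(\sigma\sqrt{S_2})$ on the $n$th network. For $\varrho=0$ we have $Y_n\Rightarrow\N(0,1)$. For $0<\varrho\le\infty$ we have
\[
Y_n\Rightarrow\frac{\mathcal H_d+\sqrt{\tau_\varrho}\,Z}{\sqrt{R_d+\tau_\varrho}},
\qquad \tau_\varrho=\frac1{2h\varrho},\quad \tau_\infty=0,
\]
with $Z$ standard normal and independent of $\mathcal H_d$. If $\xi$ is not Gaussian, neither is this last limit.
\end{theorem}

The proof rests on the following fact: after a long time, the return probabilities of the torus walk have a small total excess over $1/m$.

\begin{lemma}[Late returns]\label{lem:late}
On the lazy torus with $d\ge3$ and $L\ge3$, for every integer $K\ge1$,
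\[
\Delta_K:=\sum_{k\ge K}\Big\{(W^{2k+2})_{00}-\frac1m\Big\}\le\frac{C_d}{\sqrt K},
\]
and every term of the sum is nonnegative. The constant depends only on $d$.
\end{lemma}

We cut \eqref{eq:filter} at the lag $K=\lfloor(L-1)/2\rfloor$. Below the cut, the weights are exactly $a^kp_{k+1}(j)$. Above it, Lemma~\ref{lem:late} supplies both inputs to the central limit theorem: the total variance and the smallness of each weight. Appendix~\ref{app:limit} contains the full proof.

\section{A reference with resampled terms}\label{sec:hybrid}
Return to a general $W$, $T$ and $q$. To account for non-Gaussian shape, LLW resample the terms of \eqref{eq:filter} in a finite index set $\calJ$ and use a Gaussian for the complement $\calR$. The data supply estimated weights $\widehat c$ and a centered empirical law $\widehat F$ with variance $\widehat\sigma^2$. Both may depend on the trajectory. Given the data, draw $B$ independent copies $\Xi_1^*,\dots,\Xi_B^*$ of $-\sum_{\calJ}\widehat c_{kj}\eps^*_{kj}$, where the $\eps^*_{kj}$ are i.i.d.\ from $\widehat F$. The reference distribution function is
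\[
\widetilde F_B(x)=\frac1B\sum_{b=1}^B\Phi\Big(\frac{x-\Xi_b^*}{\widehat s}\Big),
\qquad \widehat s=\widehat\sigma\|\widehat c_{\calR}\|_2,
\]
where $\Phi$ is the standard normal distribution function. Its quantiles $\widehat q_p$ define the interval $I_\alpha=[\widehat\theta_i-\eta\widehat q_{1-\alpha/2},\,\widehat\theta_i-\eta\widehat q_{\alpha/2}]$. Put
\[
\beta_3=\E|\eps/\sigma|^3,\qquad v=\frac{\|c_{\calR}\|_2^2}{S_2},\qquad
\mathcal E_{\calR}=\beta_3\frac{\sum_{\calR}|c_{kj}|^3}{\|c_{\calR}\|_2^3}.
\]

\begin{assumption}[Accuracy of the inputs]\label{ass:inputs}
The set $\calJ$ is deterministic, $v>0$, $\beta_3<\infty$ and $|x_0|\le u_0\sigma\sqrt{S_2}$. For constants $\omega_F,\delta_c\in[0,1]$, the data satisfy
\begin{equation}\label{eq:inputs}
\widehat s>0,\qquad \mathsf W_2(\widehat F,F_\eps)\le\omega_F\sigma,\qquad \|\widehat c-c\|_2\le\delta_c\sqrt{S_2}
\end{equation}
with probability at least $1-\zeta$, where $\mathsf W_2$ is the quadratic Wasserstein distance. Given the data, $\widetilde F_B$ is uniformly within $t_B$ of its conditional mean with probability at least $1-\zeta_B$.
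\end{assumption}

\begin{theorem}[Feasible coverage; LLW, Theorem 4 and Corollary 5]\label{thm:cover}
Let Assumptions~\ref{ass:model} and~\ref{ass:inputs} hold, and put
\[
\delta_*=0.56\,\mathcal E_{\calR}+\frac{2\omega_F+\delta_c+u_0}{\sqrt v}+t_B+\zeta+\zeta_B .
\]
For every $p\in(0,1)$, each of $\Pp\{X<\widehat q_p\}$, $\Pp\{X\le\widehat q_p\}$ and $\Pp\{\widetilde F_B(X)\le p\}$ is within $\delta_*$ of $p$. For every $\alpha\in(0,1)$, the coverage $\Pp\{\theta^\star\in I_\alpha\}$ is within $2\delta_*$ of $1-\alpha$.
\end{theorem}

Thus the constant $C_\alpha$ in LLW can be taken to be $4$ at every level. Any convention may be used when $\widehat s=0$. The proof is in Appendix~\ref{app:cover}.

\section{Transfer to nonlinear vector objectives}\label{sec:nonlinear}
Now let the clients share an objective $f$ on $\R^p$ with stochastic gradient $g$.

\begin{assumption}[Contractive gradients]\label{ass:contract}
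The inputs $\mathsf Z_{j,t}$ are independent copies of $\mathsf Z$, with $\E g(x,\mathsf Z)=\nabla f(x)$ and $\nabla f(\theta^\star)=0$. The Jacobian of $g$ in $x$ is symmetric with eigenvalues in $[\mu,L_g]$, where $\mu>0$. The Hessian of $f$ is $M_3$-Lipschitz, and $|g(\theta^\star,\mathsf Z)|\le B_*$ almost surely.
\end{assumption}

Set $H=\nabla^2f(\theta^\star)$, $A=I-\eta H$ and $\eps_{j,t}=g(\theta^\star,\mathsf Z_{j,t})$, and suppose $\Sigma=\Cov(\eps_{j,t})\succ0$. Let $e$ and $z$ be the stationary solutions of
\begin{equation}\label{eq:chains}
e_{i,t+1}=\sum_jW_{ij}\{e_{j,t}-\eta g(\theta^\star+e_{j,t},\mathsf Z_{j,t+1})\},\qquad
z_{i,t+1}=\sum_jW_{ij}\{Az_{j,t}-\eta\eps_{j,t+1}\},
\end{equation}
and write $e_i,z_i$ for their values at time zero. For a unit vector $u$, define
\[
\mathcal S_i=\sum_{k\ge0}(1-\eta\mu)^{2k}(W^{2k+2})_{ii},\qquad
\chi_i=\max_j\frac{\mathcal S_j}{\mathcal S_i},\qquad s_u^2=\frac{\Var(u^\top z_i)}{\eta^2}.
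\]

\begin{theorem}[Nonlinear transfer; LLW, Theorem 6]\label{thm:transfer}
Let Assumptions~\ref{ass:model}(i) and~\ref{ass:contract} hold with $\eta L_g\le1/2$. For all $r\ge2$,
\begin{equation}\label{eq:transfer}
\frac{\|u^\top(e_i-z_i)\|_r}{\eta s_u}\le Cr\chi_i\eta\sqrt{\mathcal S_i}.
\end{equation}
Let $G$ be a fixed law with density at most $f_0$, and let $\psi(x)=\min\{1,x\log(\mathrm e+1/x)\}$. In the Kolmogorov distance $d_{\rm K}$,
\[
d_{\rm K}\Big(\frac{u^\top e_i}{\eta s_u},G\Big)\le d_{\rm K}\Big(\frac{u^\top z_i}{\eta s_u},G\Big)+C\psi\big(f_0\chi_i\eta\sqrt{\mathcal S_i}\big).
\]
Here $C$ is a function of $\mu,L_g,M_3,B_*$ and $\lambda_{\min}(\Sigma)$ alone.
\end{theorem}

A Taylor expansion at $e$ would require sharp moments of $e$ in advance, and much of the original proof is spent obtaining them. We place a third process $y$ between $e$ and $z$. It has the linear drift of $z$ and the realized noise of $e$. Its moments are immediate because it is a sum of bounded martingale differences, and the noise cancels in $e-y$. We then expand at $y$ (Appendix~\ref{app:transfer}).

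\section{Discussion}
The two components of the local limit correspond to two ages of noise. Noise that has not had time to cross the torus gives the lattice field, and older noise gives the Gaussian. The decomposition into consensus and disagreement interprets the answer, but it is not needed to derive it.

Our hypotheses are those of LLW: a common objective, independent inputs and a fixed mixing matrix. We have not revisited their lower bound for moment-based references, their retention budgets or their rates for estimating the noise law.

\appendix
\numberwithin{equation}{section}

\section{Roadmap and classical inputs}\label{app:tools}
The three proofs can be read independently. Table~\ref{tab:roadmap} shows which of the standard facts below each one uses.

\begin{table}[ht]
\caption{Results, assumptions and inputs.}\label{tab:roadmap}
\begin{center}\small
\begin{tabular}{llll}
\toprule Result & Assumptions & Proof & Inputs\\\midrule
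Theorem~\ref{thm:limit} (limit law) & \ref{ass:model}, \ref{ass:tori} & Appendix~\ref{app:limit} & (F1); (F2) for the last sentence only\\
Theorem~\ref{thm:cover} (coverage) & \ref{ass:model}, \ref{ass:inputs} & Appendix~\ref{app:cover} & (F3)\\
Theorem~\ref{thm:transfer} (transfer) & \ref{ass:model}(i), \ref{ass:contract} & Appendix~\ref{app:transfer} & (F4)\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{itemize}
\item[(F1)] \emph{Weighted central limit theorem.} Let $\xi_\ell$ be i.i.d.\ with mean zero and variance one. If $\sup_\ell|b_{n\ell}|\to0$ and $\sum_\ell b_{n\ell}^2\to w\in[0,\infty)$, then $\sum_\ell b_{n\ell}\xi_\ell\Rightarrow\N(0,w)$. This includes countable rows and $w=0$. Indeed, the characteristic function satisfies $\phi(s)=\mathrm e^{-s^2/2}+o(s^2)$, so
\[
\Big|\prod_\ell\phi(tb_{n\ell})-\prod_\ell \mathrm e^{-t^2b_{n\ell}^2/2}\Big|\le\sum_\ell\big|\phi(tb_{n\ell})-\mathrm e^{-t^2b_{n\ell}^2/2}\big|=o(1)\sum_\ell b_{n\ell}^2 .
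\]
\item[(F2)] \emph{Cram\'er's theorem} \citep{cramer}. If the sum of two independent random variables is Gaussian, then both are Gaussian, possibly degenerate.
\item[(F3)] \emph{Berry--Esseen inequality} \citep{shevtsova}. If independent centered variables $V_\ell$ have total variance one, then $d_{\rm K}(\sum V_\ell,\N(0,1))\le0.56\sum\E|V_\ell|^3$. The countable case follows by taking limits of standardized partial sums.
\item[(F4)] \emph{Martingale moments.} For martingale differences $D_\ell$ in $\R^p$ and $r\ge2$, we have $\|\sum D_\ell\|_r^2\le(r-1)\sum\|D_\ell\|_r^2$. This is inequality (4.5) in the arXiv version of \citet{hntw}, for column vectors and with both exponents equal to $r$; see also \citet{pinelis}.
\end{itemize}

\section{Growing tori and the cut in time}\label{app:limit}
By translation invariance take $i=0$. Label the vertices by the box $Q=\Z^d\cap(-L/2,L/2]^d$. The constant $C_d$ may change from one occurrence to the next.

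\subsection{Proof of Lemma~\ref{lem:late}}
The characters of the torus diagonalize $W$, with eigenvalues
\[
\lambda_u=1-\frac1d\sum_{r=1}^d\sin^2(\pi u_r/L)\in[0,1],\qquad u\in Q.
\]
Taking the trace gives $(W^{2k+2})_{00}-1/m=L^{-d}\sum_{u\ne0}\lambda_u^{2k+2}\ge0$. Group the $u\neq0$ by $\ell=\max_r|u_r|\le L/2$. Group $\ell$ has at most $C_d\ell^{d-1}\le C_d\ell^2L^{d-3}$ members. Since $\sin(\pi\ell/L)\ge2\ell/L$, each member has $\lambda_u^2\le\mathrm e^{-x_\ell}$, where $x_\ell=8\ell^2/(dL^2)$. Using $\sum_{k\ge K}\mathrm e^{-(k+1)x}\le\mathrm e^{-Kx}/x$, we get
\[
\Delta_K\le\frac{C_d}{L^3}\sum_{\ell\ge1}\ell^2\,\frac{\mathrm e^{-Kx_\ell}}{x_\ell}
\le\frac{C_d}{L}\sum_{\ell\ge1}\mathrm e^{-8K(\ell/L)^2/d}
\le C_d\int_0^\infty\mathrm e^{-8Kt^2/d}\,dt\le\frac{C_d}{\sqrt K}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:limit}}
We drop the index $n$ from $L,m,\eta,a,W$ and $S_2$, and set $\tau_0=\infty$. Only the law of $Y_n$ matters, so we may build it from the variables $\xi_{k,j}$ that define $\mathcal H_d$. With $K=\lfloor(L-1)/2\rfloor$, write
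\[
Y_n=\frac{U_n+V_n}{\sqrt{S_2}},\qquad
U_n=-\sum_{k<K}\sum_{j\in Q}c_{kj}\xi_{k,j},\qquad
V_n=-\sum_{k\ge K}\sum_{j\in Q}c_{kj}\xi_{k,j}.
\]
The variables $U_n$ and $V_n$ are independent. Note that $K\to\infty$, $K/m\to0$ and $a\to1$.

\emph{Recent noise.} A lattice walk of at most $K$ steps stays in $Q$, so $c_{kj}=a^kp_{k+1}(j)$ for $k<K$. By dominated convergence,
\begin{equation}\label{eq:recent}
\E(U_n-\mathcal H_d)^2=\sum_{k\ge0}\big(1-a^k\mathbf 1_{\{k<K\}}\big)^2p_{2k+2}(0)\to0.
\end{equation}

\emph{Old noise.} By \eqref{eq:square}, $c_{kj}^2\le(W^{2k+2})_{00}$ and $\Var V_n=\sum_{k\ge K}a^{2k}(W^{2k+2})_{00}$. Lemma~\ref{lem:late} therefore gives
\begin{equation}\label{eq:old}
\sup_{k\ge K,\,j}c_{kj}^2\le\frac1m+\Delta_K\to0,
\qquad
\Big|\Var V_n-\frac1m\sum_{k\ge0}a^{2k}\Big|\le\frac Km+\Delta_K\to0.
\end{equation}
Since $m^{-1}\sum_{k\ge0}a^{2k}=\{m\eta h(2-\eta h)\}^{-1}$, we have $\Var V_n\to\tau_\varrho$.

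\emph{The sum.} Now $S_2=\Var U_n+\Var V_n\to R_d+\tau_\varrho\in(0,\infty]$. From \eqref{eq:recent}, and from \eqref{eq:old} with (F1),
\[
\frac{U_n}{\sqrt{S_2}}\Rightarrow\frac{\mathcal H_d}{\sqrt{R_d+\tau_\varrho}},
\qquad
\frac{V_n}{\sqrt{S_2}}\Rightarrow\N\Big(0,\frac{\tau_\varrho}{R_d+\tau_\varrho}\Big).
\]
When $\varrho=0$, these limits read $0$ and $\N(0,1)$. The two terms are independent, so their sum has the stated limit.

Finally, $p_1(0)=1/2$. For $\varrho>0$, the variable $\mathcal H_d+\sqrt{\tau_\varrho}Z$ is thus $-\xi_{0,0}/2$ plus an independent variable. By (F2), it can be Gaussian only if $\xi$ is.\hfill$\square$

\paragraph{Finite horizons.}
For $T_n\to\infty$, take $K=\min\{T,\lfloor(L-1)/2\rfloor\}$ and restrict the torus sums to $k<T$. Both \eqref{eq:recent} and \eqref{eq:old} remain valid. Hence Theorem~\ref{thm:limit} also holds for the noise term of \eqref{eq:filter}, with $\tau_\varrho$ replaced by $\lim m^{-1}\sum_{k<T}a^{2k}$, whenever this limit exists in $[0,\infty]$.

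\section{Calibration of the resampled reference}\label{app:cover}
\subsection{A Gaussian inequality}
For real $x,y,y'$ and positive $s,s'$,
\begin{equation}\label{eq:gauss}
\Big|\Phi\Big(\frac{x-y}{s}\Big)-\Phi\Big(\frac{x-y'}{s'}\Big)\Big|\le\frac{|y-y'|+|s-s'|}{2s}.
\end{equation}
Changing $y$ to $y'$ costs at most $|y-y'|/(2s)$, because $\Phi'\le1/2$. What remains is $|\varphi(s'/s)-\varphi(1)|$, where $\varphi(t)=\Phi(t|x-y'|/s')$. This function is nondecreasing and concave on $[0,\infty)$. Every chord with an endpoint at $1$ therefore has slope between $0$ and $\varphi(1)-\varphi(0)\le1/2$, which proves \eqref{eq:gauss}.

\subsection{Proof of Theorem~\ref{thm:cover}}
Rescale the noise and the weights so that $\sigma=S_2=1$, and put $s=\sqrt v$. Write $Y=X-x_0=U+V$, where $U$ and $V$ collect the terms in $\calJ$ and $\calR$. The deterministic distribution function $G(x)=\E\Phi\{(x-U)/s\}$ is continuous and strictly increasing. Conditioning on $U$ and applying (F3) to $V/s$ gives $d_{\rm K}(Y,G)\le0.56\,\mathcal E_{\calR}$. Equivalently,
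\begin{equation}\label{eq:uniform}
d_{\rm K}\big(G(Y),\mathrm{Unif}[0,1]\big)\le0.56\,\mathcal E_{\calR}.
\end{equation}

Fix data satisfying \eqref{eq:inputs}. Let $(\eps^*_{kj},\eps'_{kj})$ be fresh i.i.d.\ pairs from an optimal coupling of $\widehat F$ and $F_\eps$. Both laws are centered, so for any index set $I$,
\[
\Big\|\sum_I\widehat c_{kj}\eps^*_{kj}-\sum_Ic_{kj}\eps'_{kj}\Big\|_2\le\|\widehat c\|_2\,\omega_F+\|\widehat c-c\|_2\le2\omega_F+\delta_c .
\]
The choice $I=\calJ$ couples $\Xi_1^*$ with a copy of $U$. The choice $I=\calR$ bounds $|\widehat s-s|$, because $\widehat s$ and $s$ are the $L^2$ norms of the two sums. Averaging \eqref{eq:gauss} over the coupling shows that the conditional mean of $\widetilde F_B$ is uniformly within $(2\omega_F+\delta_c)/s$ of $G$. Also $|G(X)-G(Y)|\le u_0/s$ by \eqref{eq:gauss}. Thus, on an event of probability at least $1-\zeta-\zeta_B$, we have $\widehat s>0$ and
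\[
|\widetilde F_B(X)-G(Y)|\le\delta:=\frac{2\omega_F+\delta_c+u_0}{s}+t_B .
\]

On this event $\widetilde F_B$ is continuous and strictly increasing. Each of the three events at level $p$ then contains $\{G(Y)<p-\delta\}$ and is contained in $\{G(Y)\le p+\delta\}$. With \eqref{eq:uniform} and the failure probability, this gives the bound $\delta_*$. On the same event, $\theta^\star\in I_\alpha$ means $\alpha/2\le\widetilde F_B(X)\le1-\alpha/2$. The same comparison at both endpoints gives $2\delta_*$.\hfill$\square$

\section{A linear chain driven by the realized noise}\label{app:transfer}
\subsection{Stationary solutions and the filter}
Translate so that $\theta^\star=0$. By Assumption~\ref{ass:contract}, $g(\cdot,\mathsf Z)$ is $L_g$-Lipschitz and $x\mapsto x-\eta g(x,\mathsf Z)$ is $(1-\eta\mu)$-Lipschitz. Their expectations $\nabla f$ and $\mathcal T(x)=x-\eta\nabla f(x)$ inherit these constants, and $\mu I\preceq H\preceq L_gI$. The update of $e$ in \eqref{eq:chains} contracts the norm $\max_j|e_j|$ and preserves its ball of radius $B_*/\mu$. Iteration from the remote past therefore converges to the stationary solution. In particular, $e_{j,t}$ depends only on inputs up to time $t$, and $|e_{j,t}|\le B_*/\mu$.

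For a bounded array $x=(x_{j,t})$ of random vectors, define
\[
N_r(x)=\sup_{j,t}\|x_{j,t}\|_r,\qquad
(\mathcal Fx)_{i,t}=-\eta\sum_{k\ge0}\sum_j(W^{k+1})_{ij}A^kx_{j,t-k}.
\]
Since $\|A\|\le1-\eta\mu$, the series converges uniformly and $\mathcal Fx$ is bounded. It solves the linear recursion in \eqref{eq:chains} with $x$ in place of $\eps$, so $z=\mathcal F\eps$. Reveal the inputs in order of time, and by client within each time. If the $x_{j,t}$ are martingale differences in this order, then (F4) and \eqref{eq:square} give
\begin{equation}\label{eq:mart}
N_r(\mathcal Fx)\le\gamma\sqrt r\,N_r(x),\qquad \gamma=\eta\max_j\sqrt{\mathcal S_j},\quad r\ge2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:transfer}}
\emph{The intermediate chain.} Put $\kappa=1+2L_g/\mu$ and
\[
\nu_{j,t}=g(e_{j,t-1},\mathsf Z_{j,t})-\nabla f(e_{j,t-1}),\qquad y=\mathcal F\nu .
\]
Both $\nu$ and $\eps$ are martingale difference arrays. They satisfy $|\nu_{j,t}-\eps_{j,t}|\le2L_g|e_{j,t-1}|$, so $|\nu_{j,t}|\le\kappa B_*$. By \eqref{eq:mart}, $N_r(y)\le\kappa B_*\gamma\sqrt r$ for every $r\ge2$.

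\emph{One contraction inequality.} Let $\rho(x)=\nabla f(x)-Hx$, so that $Ax=\mathcal T(x)+\eta\rho(x)$. The noise cancels when we subtract the recursion for $y$ from that for $e$:
\[
e_{i,t+1}-y_{i,t+1}=\sum_jW_{ij}\{\mathcal T(e_{j,t})-\mathcal T(y_{j,t})-\eta\rho(y_{j,t})\}.
\]
Hence $N_r(e-y)\le(1-\eta\mu)N_r(e-y)+\eta N_r(\rho(y))$. All terms are finite, so
\begin{equation}\label{eq:contract}
N_r(e-y)\le\mu^{-1}N_r(\rho(y)).
\end{equation}
We use this twice. The bound $|\rho(x)|\le2L_g|x|$ gives $N_r(e)\le\kappa N_r(y)$. The bound $|\rho(x)|\le M_3|x|^2/2$ gives $N_r(e-y)\le M_3N_{2r}(y)^2/(2\mu)$. Applying \eqref{eq:mart} to $y-z=\mathcal F(\nu-\eps)$, we obtain
\begin{equation}\label{eq:coupling}
N_r(e-z)\le\frac{M_3}{2\mu}N_{2r}(y)^2+2L_g\gamma\sqrt r\,N_r(e)\le C_0r\gamma^2,
\qquad C_0=\kappa^2B_*\Big(\frac{M_3B_*}{\mu}+2L_g\Big).
\end{equation}
The remaining two steps are as in LLW.

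\emph{Standardization.} For $0\le t\le1$,
\[
1-(1-\eta L_g)^2t\le\frac{L_g}{\mu}\{1-(1-\eta\mu)^2t\},
\]
because both sides are affine in $t$ and the inequality holds at $t=0$ and $t=1$. Let $(\lambda_\ell,w_\ell)$ be orthonormal eigenpairs of $W$. Using $|A^ku|\ge(1-\eta L_g)^k$ and then $t=\lambda_\ell^2$,
\[
s_u^2=\sum_{k\ge0}(W^{2k+2})_{ii}\,u^\top A^k\Sigma A^ku
\ge\lambda_{\min}(\Sigma)\sum_\ell\frac{w_\ell(i)^2\lambda_\ell^2}{1-(1-\eta L_g)^2\lambda_\ell^2}
\ge\frac{\mu\lambda_{\min}(\Sigma)}{L_g}\,\mathcal S_i .
\]
Since $\gamma^2=\eta^2\chi_i\mathcal S_i$, dividing \eqref{eq:coupling} by $\eta s_u$ proves \eqref{eq:transfer} with the constant $C_1=C_0\{L_g/(\mu\lambda_{\min}(\Sigma))\}^{1/2}$.

\emph{Distribution functions.} Put $x=f_0\chi_i\eta\sqrt{\mathcal S_i}$ and $r=2\log(\mathrm e+1/x)\ge2$. By \eqref{eq:transfer} and Markov's inequality, the two standardized contrasts differ by more than $\mathrm eC_1rx/f_0$ with probability at most $\mathrm e^{-r}\le x$. A shift of that size changes the distribution function of $G$ by at most $\mathrm eC_1rx$. The Kolmogorov distance therefore increases by at most
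\[
\mathrm eC_1rx+x\le(2\mathrm eC_1+1)\,x\log(\mathrm e+1/x).
\]
The increase is also at most one, so $C=2\mathrm eC_1+1$ serves for both claims.\hfill$\square$

\section{Comparison with the original proofs}\label{app:compare}
Table~\ref{tab:compare} lists the steps of LLW that are removed and what replaces them.

\begin{table}[ht]
\caption{Changes in the three proofs. Appendix letters in the middle column refer to LLW.}\label{tab:compare}
\begin{center}\small
\begin{tabular}{P{.11\textwidth}P{.47\textwidth}P{.32\textwidth}}
\toprule Result & Step in LLW & Replacement\\\midrule
Limit law & Pointwise return bound, proved separately for $k\le L^2$ and $k>L^2$ (Appendix C) & One sum over eigenvalues, Lemma~\ref{lem:late}\\
& Iterated limits for the law and the variance of the disagreement (Appendix D) & The identity \eqref{eq:recent}\\
& Asymptotic independence through joint characteristic functions & Not needed\\
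& Separate arguments for zero, finite and infinite consensus variance & One use of (F1)\\\addlinespace
Coverage & Separate bounds for the retained sum and the Gaussian scale; a lemma on random quantiles (Appendices B, E) & One coupling bound; the comparison of $\widetilde F_B(X)$ with $G(Y)$\\\addlinespace
Transfer & Single-input influences, the Efron--Stein inequality, a bounded-differences tail bound and its integration (Appendix I) & The martingale bound \eqref{eq:mart}, which both proofs also need for the noise remainder\\
& Stationary mean equation; separate bound on the drift remainder & The inequality \eqref{eq:contract}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Shared steps.}
Both proofs of the limit law diagonalize the torus walk and end with Cram\'er's theorem. In the coverage proof, the fixed oracle $G$, the centered Wasserstein coupling and the comparison on the probability scale all come from LLW. In the transfer proof, we keep their contraction estimate, martingale inequality and last two steps. The intermediate chain $y$ is what makes the rest unnecessary.

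\end{document}
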